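\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\VCG}{\mathrm{VCG}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Revenue Equivalence Fails for the Descending Price Auction\\ in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The descending price auction for unit-demand matching markets charges the maximum market-clearing prices of the submitted bids. With one good and i.i.d.\ buyers it has an efficient equilibrium that earns the Vickrey (VCG) revenue. We show that both conclusions fail with several goods. First, with at least three buyers and two goods, no Bayesian Nash equilibrium is efficient, for \emph{any} independent priors whose densities on a cube are bounded away from zero and infinity. Neither size condition can be dropped. When there are at least two goods and more buyers than goods, VCG is the only continuous payment rule between VCG and pay-as-bid that has an efficient equilibrium for every such i.i.d.\ prior. Second, revenue equivalence fails as badly as possible in both directions. For every $\epsilon>0$ we construct a market of i.i.d.\ buyers, with finitely many types, in which every equilibrium earns at least $1-\epsilon$ of the optimal welfare while VCG earns at most $\epsilon$ of it. In a second market the two shares are reversed. Here we assume that buyers who value nothing bid nothing. The separation holds for real bids and on finite bid grids, where equilibria exist.
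\end{abstract}

\section{Introduction}

Advertising platforms sell many kinds of placements at once, and advertisers disagree about which are best. The basic model of such a sale is the unit-demand matching market. Its market-clearing price vectors (MCPs) form a lattice \cite{SS}. The minimum MCP gives the VCG payments \cite{Leonard} and is reached by an ascending auction \cite{DGS}. A seller would naturally prefer the other end of the lattice.

With this motive, Su, Abernethy, Schoenebeck and Subramanian \cite{Su} designed a strongly polynomial descending auction that reaches the maximum MCP. On fixed bids it earns at least as much as VCG. Buyers will not bid truthfully in it, however, so its merit depends on its equilibria. Those authors computed equilibria for two symmetric markets with two buyers and two goods, and found exactly the VCG revenue in both. They also reported an asymmetric example with revenue $31/27$, against $25/27$ for VCG. They left the general equilibrium analysis and the revenue comparison open.

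For one good the answer is classical. With i.i.d.\ buyers, the Dutch auction has an efficient equilibrium, and bid shading exactly cancels the higher price \cite{Vickrey,Myerson}. The argument for equal revenue needs only independence and efficiency, and it works in any dimension \cite{KM}. Unit-demand buyers also have no extra units on which to reduce their demand. Together with the examples in \cite{Su}, this suggests that the equivalence should hold in symmetric matching markets, at least approximately. We show that it does not.

\subsection{Our contribution}

We study the sealed-bid game of \cite{Su}, in which the algorithm is run on submitted bid vectors. There are $n\ge2$ buyers and $m$ goods. Call a prior \emph{diffuse} if it has a density on a cube $[0,\bar v]^m$ that lies between two positive constants.

\begin{enumerate}
\item \textbf{The exact range of efficiency (Theorem~\ref{thm:eff}).} If $n\ge3$ and $m\ge2$, the descending auction has no efficient equilibrium for any independent diffuse priors on a common cube. If $n=2$ or $m=1$, then for every i.i.d.\ diffuse prior it has an efficient equilibrium with the VCG revenue, under a natural tie-breaking rule.

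\item \textbf{No other pricing rule helps (Theorem~\ref{thm:char}).} Let $n>m\ge2$. Among continuous payment rules between VCG and pay-as-bid, only VCG has an efficient equilibrium for every i.i.d.\ diffuse prior. This covers every continuous choice of an MCP, and truthfulness is not assumed.

\item \textbf{All or nothing (Theorem~\ref{thm:sep}).} There are markets of i.i.d.\ buyers with finitely many types in which every equilibrium of the descending auction extracts almost all of the optimal welfare, while VCG extracts almost none. There are others in which the reverse happens. We assume only that buyers with no value for any good bid zero. In both families every such equilibrium is almost efficient, so approximate efficiency does not imply approximate revenue equivalence.

\item \textbf{What remains (Theorem~\ref{thm:rest}).} For i.i.d.\ buyers, the revenue of the descending auction can be bounded on both sides in terms of the optimal welfare and the VCG revenue with a \emph{different} number of buyers.
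\end{enumerate}

The negative results cover mixed and asymmetric equilibria, overbidding, and arbitrary tie-breaking. We do not prove that equilibria with real bids exist in general. For this reason Theorem~\ref{thm:sep} is also proved for finite bid sets.

\section{Related Work}

The price lattice is due to Shapley and Shubik \cite{SS}, and the formulas for its extreme points appear in \cite{Leonard,GS}. Mishra and Garg \cite{MG} approximated the maximum MCP by a descending auction before the exact algorithm of \cite{Su}. Hartline \cite{Hartline} observes that the revenue at either extreme point is not monotone in the values.

The closest strategic analysis is that of Babaioff, Lucier, Nisan and Paes Leme \cite{BLNP}, who call our game the Dutch Walrasian mechanism. They prove constant-factor welfare guarantees, and they show that efficient equilibria exist under complete information with suitable tie-breaking. Theorem~\ref{thm:rest} combines their scaled-bid deviation with the comparison of thresholds and revenue used by Hartline, Hoy and Taggart \cite{HHT}. In sponsored search, where types are one-dimensional, a pay-as-bid auction with vector bids does have an efficient equilibrium \cite{DFP}. Theorem~\ref{thm:char} shows that this does not extend to general matching markets.

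Revenue equivalence is known to fail with asymmetric buyers \cite{MR}, with signals about the values of opponents \cite{FM}, and with multi-unit demand, which also causes inefficiency \cite{ACPRW}. None of these features is present in our revenue separation. The classical characterizations of VCG \cite{GL,Holm} concern dominant strategies. Their Bayesian counterpart \cite{KM} fixes the expected payments in an efficient equilibrium but not the payment rule, as the first-price auction shows. Goeree and Lien \cite{GoL} use that identity to prove an impossibility for core-selecting auctions when the VCG outcome is outside the core. In matching markets it is always inside.

We also start from the payment identity. Our second step, that efficient bids are affine in values, adapts the idea behind the uniqueness of additive utility representations \cite{Debreu}. The revenue separation uses an approximate form of Harris's inequality \cite{Harris}, which we prove.

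\section{Preliminaries and Problem Formulation}

\paragraph{Matching Market}
Buyer $i$ has values $v_i\in\R_+^m$, wants at most one good, has quasi-linear utility, and submits a bid $b_i\in\R_+^m$. An \emph{option} is either a good or the symbol $0$, which stands for receiving nothing and has value, bid and price zero. We write $e_j$ for the $j$th unit vector.

For a list $X$ of bids, let $W(X)$ be the maximum weight of a matching. We write $W(X;j)$ and $W(X;j,k)$ when the listed goods are deleted, and $X+y$ for $X$ with the bid $y$ added. At prices $p\ge0$, a bid $y$ \emph{prefers} the options that maximize $y_j-p_j$. The prices \emph{support} a matching if every bid receives a preferred option and every unsold good has price zero. An MCP is a price vector that supports some matching. Put
\[
P_j(X)=W(X)-W(X;j).
\]
We use three standard facts.
\begin{itemize}
\item[(F1)] A supported matching has maximum weight, and every MCP supports every maximum-weight matching. The maximum MCP is $P(X)$ \cite{SS,Leonard,GS}.
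\item[(F2)] $P_j(X)$ does not decrease when a bid is added or another good is deleted. The difference $W(X+y)-W(X)$ does not increase when a bid is added to $X$ \cite{Shapley}.
\item[(F3)] $W(X+y)-W(X)=\max_j\,(y_j-P_j(X))$, where $j$ ranges over all options. The maximizers are exactly the options that $y$ can receive in a maximum-weight matching. This is immediate from the definition of $P$.
\end{itemize}
We call the entries of $P(b_{-i})$ the \emph{thresholds} of buyer $i$. By (F2) they are at most the entries of $P(b)$.

\paragraph{Auctions}
\begin{dfn}
A \textbf{standard auction} selects a maximum-weight matching for the bids. If buyer $i$ receives option $j$, she pays an amount in $[P_j(b_{-i}),\,b_{ij}]$ that is determined by the bids and the matching. \textbf{VCG} charges $P_j(b_{-i})$. The \textbf{descending auction} charges $P_j(b)$.
\end{dfn}
Every rule that charges an MCP is standard, because VCG charges the minimum MCP \cite{Leonard}. If $i$ receives good $j$ in the descending auction, then $W(b)=b_{ij}+W(b_{-i};j)$, so she pays
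\begin{equation}\label{eq:pay}
P_j(b)=b_{ij}-\big(W(b;j)-W(b_{-i};j)\big)\ \ge\ b_{ij}-\max_{k\ne j}b_{ik}.
\end{equation}

\paragraph{Equilibrium}
Values are independent across buyers. Ties between matchings may be broken by any rule. The rule may be random, and it may use a side message from each buyer, chosen from a finite set. An \emph{equilibrium} is a Bayesian Nash equilibrium, possibly mixed and asymmetric. It is \emph{efficient} if the selected matching almost surely maximizes the sum of the true values.

We write $\OPT=\E W(v)$ for the optimal welfare and $\VCG$ for the expected revenue of VCG under truthful bidding. We write $\Rev$ for the expected revenue of the descending auction in the equilibrium under discussion. Bidding zero guarantees nonnegative utility, so $\Rev\le\OPT$. All proofs are in the appendix.

\section{Efficiency of Equilibria}

\subsection{Efficiency Forces Affine Bids}

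In the next three lemmas, the priors are independent and diffuse on a common cube, which we scale to $[0,1]^m$. We fix an efficient equilibrium of a standard auction. The first lemma is the usual payment identity \cite{KM}.

\begin{lem}\label{lem:env}
For each buyer and almost every value vector, her expected payment equals her expected payment in VCG.
\end{lem}

With one good, any increasing bidding function preserves efficiency, so the buyers can choose one that satisfies Lemma~\ref{lem:env}. With several goods, bids must also rank the \emph{differences} between options correctly, and this removes almost all of that freedom. If $n>m$, let $J=\{0,1,\dots,m\}$ and $\Omega=(0,1)^m$. If $n\le m$, let $J=\{1,\dots,n\}$, and let $\Omega$ consist of the $v\in(0,1)^m$ that value every good in $J$ strictly above every good outside $J$.

\begin{lem}\label{lem:aff}
Let $n\ge3$ and $m\ge2$. There are constants $a\ge0$ and $(c_j)_{j\in J}$ such that, almost surely, every buyer $i$ with $v_i\in\Omega$ satisfies
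\[
b_{ij}-b_{ik}=a(v_{ij}-v_{ik})+c_j-c_k\qquad\text{for all }j,k\in J.
\]
If $n<m$, she also satisfies $b_{ik}\le b_{ij}$ whenever $j\le n<k$.
\end{lem}

\begin{lem}\label{lem:lin}
If $n>m\ge2$, there is $a\in(0,1]$ such that $b_i=av_i$ almost surely for all $i$.
\end{lem}

\subsection{The Descending Auction}

A single slope $a$ must now reproduce the VCG payment of every type. One expects this to fail for generic priors. For the descending auction it fails for all of them.

\begin{thm}\label{thm:eff}
\textup{(a)} Let $n\ge3$ and $m\ge2$, and let the priors be independent and diffuse on a common cube. Under any tie-breaking rule, the descending auction has no efficient equilibrium.

\textup{(b)} Let $n=2$ or $m=1$, and let the buyers be i.i.d.\ with a diffuse prior. Break ties by letting a buyer who wins nothing with a positive bid name an unsold good to receive. Then the descending auction has an efficient equilibrium, and in it $\Rev=\VCG$.
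\end{thm}

When $n\le m$, the obstruction is a buyer whose values are of order $t\to0$. Affine bids with $a>0$ make her pay order $t$, whereas VCG charges her $o(t)$. When $n>m$, it is a buyer with one substantial value and a second value $t\to0$. The second value changes her VCG utility at order $t^{n-m+1}$. It changes the discount in \eqref{eq:pay} only at order $t^{n-m+2}$.

\subsection{Uniqueness of VCG}

Call a bid profile \emph{generic} if it has a unique maximum-weight matching. Generic profiles form a relatively open set. Call a standard auction \emph{continuous} if its payments are continuous on this set.

\begin{thm}\label{thm:char}
Let $n>m\ge2$. A continuous standard auction that has an efficient equilibrium for every i.i.d.\ diffuse prior charges the VCG payments at every generic bid profile.
\end{thm}

VCG itself has such equilibria, since it is truthful. For $m=1$ the theorem is false, and the first-price auction is a counterexample.

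\section{Revenue of Equilibria}

Inefficiency alone does not say which auction earns more, or by how much. The next theorem shows that both extremes occur.

\begin{thm}\label{thm:sep}
For every $\epsilon>0$ there are two markets, each with i.i.d.\ buyers, a prior of finite support, and a finite set $\mathcal D$ of rational bid vectors, with the following property. Let the set of allowed bids be $\R_+^m$ or any finite set containing $\mathcal D$, and let ties be broken arbitrarily. Then every equilibrium of the descending auction in which buyers with value vector $0$ bid $0$ satisfies
\begin{align*}
\Rev&\ge(1-\epsilon)\OPT, & \VCG&\le\epsilon\,\OPT &&\text{in Market I,}\\
\Rev&\le\epsilon\,\OPT, & \VCG&\ge(1-\epsilon)\OPT &&\text{in Market II.}
\end{align*}
In both markets, every such equilibrium has expected welfare at least $(1-\epsilon)\OPT$.
\end{thm}

Bidding $0$ is always a best response for a buyer who values nothing. So for finite bid sets, equilibria of this kind exist by Nash's theorem.

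\subsection{Design of the Two Markets}\label{sec:design}

The markets consist of many small clusters and a large pool of identical goods. In most clusters the descending auction misallocates one good in a predictable direction. This shifts the demand for the pool across its supply, and the price of the whole pool changes.

Fix a small rational $\beta\le1/10$. Choose a rational $\lambda\in(0,\beta^3/30]$ such that $N=1/(20\lambda^2)$ is an integer, and put
\[
\gamma=\lambda/3,\qquad H=8(N\lambda+\beta)/\gamma^2,\qquad \eta=\gamma^2/(2H).
\]
These constants stay fixed while an integer $L$ tends to infinity. There are $n=\lceil L^{3/2}\rceil$ buyers.

There are $L$ \emph{clusters} of goods, each with one \emph{hub} and $N$ \emph{spokes}. There is also a \emph{scarce pool} $\G$ of $K$ goods and a \emph{free pool} $\F$ of $n$ goods. Each buyer independently draws a type from the following table. All unlisted values are zero.

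\begin{center}
\begin{tabular}{lll}
\toprule
Type & Probability & Values\\
\midrule
one for each spoke & $\lambda/n$ & $H+3$ for that spoke, $H+2$ for its hub, $H$ on her pool\\
one for each hub & $\beta/n$ & $H+1$ for that hub, $H$ on her pool\\
small & $\lambda/2$ & $\eta$ on $\G$\\
zero & the rest & none\\
\bottomrule
\end{tabular}
\end{center}

In Market I, the pool of the spoke buyers is $\G$ and that of the hub buyers is $\F$. In Market II the pools are exchanged. Spoke and hub buyers are called \emph{large}. Their expected number is $O(L)=o(n)$, so for large $L$ the zero type has probability at least $1-\lambda$.

A cluster has a \emph{collision} if two buyers have the type of the same spoke in it. The \emph{local rule} gives each spoke to a buyer of its type, if there is one. It gives the hub to a remaining spoke buyer if there is a collision, and otherwise to a hub buyer, if there is one. Let $Q^*$ be the number of large buyers with pool $\G$ who receive nothing under the local rule, and let $S$ be the number of small buyers. Neither count depends on $K$. We set
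\[
K=\big\lfloor \E[S+Q^*]+\beta L/100\big\rfloor\ \text{ in Market I},\qquad
K=\big\lfloor \E S+\beta L/100\big\rfloor\ \text{ in Market II}.
\]
In both markets $K=(1+o(1))\E S$ and $L=o(K)$. Since $\eta\,\E\min(S,K)\le\OPT\le\eta K+O(L)$, we have
\begin{equation}\label{eq:opt}
\OPT=(1+o(1))\,\eta K.
\end{equation}

Let $s$ be the value vector of a small buyer. The \emph{targeted bid} $(j,x)$ of a large buyer bids $\gamma+x$ on the cluster good $j$, bids $\gamma$ on her pool, and bids zero elsewhere. The set $\mathcal D$ consists of $0$, $s$, $\beta s$, and the targeted bids with $x\in\{\gamma,2\beta\}$. In the next two subsections we fix an equilibrium as in Theorem~\ref{thm:sep}, in either market.

\subsection{The Price of the Scarce Pool}

Buyers may bid differently on identical goods, so the pool need not have a single price. The right substitute is
\[
h(X)=\min\Big\{\eta,\ \min_{g\in\G}P_g(X+s)\Big\}.
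\]
A small buyer who bids truthfully against $X$ obtains utility $\eta-h(X)$. The next lemma shows that the holders of $\G$ together pay at most $\eta$ less than these benchmark prices, whatever the size of the pool. Its proof uses the combinatorial characterization of the maximum MCP in \cite[Theorem~1]{Su}.

\begin{lem}\label{lem:disj}
Fix a bid profile $b$ and a maximum-weight matching. For each buyer $i$ who holds a good $g_i\in\G$, consider the possibly empty interval $[P_{g_i}(b),\,h(b_{-i}))$. These intervals are pairwise disjoint. Hence their total length is at most $\eta$.
\end{lem}

Let $Z$ be the number of small buyers who receive no good of $\G$, and let $Y$ be their total payment.

\begin{lem}\label{lem:small}
$\E Y+\E\big[Z\,(\eta-h(b))\big]\le\eta$.
\end{lem}

Thus an excess demand that is large in absolute terms drives the price close to $\eta$, even when it is a vanishing fraction of the supply.

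\subsection{Misallocation in the Clusters}

Efficiency requires the loser of a collision to take the hub from a hub buyer. To do so she must bid high on the hub. But she bids before she knows whether she will collide, and usually she does not. In that case she wins her spoke, and by \eqref{eq:pay} an expensive hub raises the price of that spoke. She would pay often for insurance that she rarely needs. As a result, hubs stay cheap and hub buyers win them.

To apply this reasoning to arbitrary bids, we need a correlation inequality. Call an event about a list of bids \emph{increasing} if it is preserved when a zero bid is replaced by any other bid.

\begin{lem}\label{lem:harris}
Suppose that the bids are independent and that each is zero with probability at least $1-\lambda\ge1/2$. Then any two increasing events satisfy $\Pr[\mathcal E_1\cap\mathcal E_2]\ge\Pr[\mathcal E_1]\Pr[\mathcal E_2]-\lambda$.
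\end{lem}

Let $U$ be the number of hub buyers who do not receive their hub. Let $V$ be the number of large buyers who receive an option that they value at zero.

\begin{lem}\label{lem:hub}
For all large $L$, $\E[U+V]\le7\beta^2L$.
\end{lem}

By comparison, the efficient matching denies the hub to order $\beta L$ hub buyers. In Market I, the displaced spoke buyers turn to $\G$ and create an excess demand that VCG would not see. In Market II, the hub buyers stay out of $\G$ and remove an excess demand that VCG would see. This gives Theorem~\ref{thm:sep}.

\subsection{What Remains of Revenue Equivalence}

Both markets have a supply that is tuned to the number of buyers. The next theorem shows that some such sensitivity is necessary. Write $\OPT_k$ and $\VCG_k$ for the welfare and the VCG revenue with $k\ge1$ buyers from the same prior.

\begin{thm}\label{thm:rest}
Let the buyers be i.i.d.\ with $0<\OPT_1<\infty$, and let all bids in $\R_+^m$ be allowed. Every equilibrium of the descending auction with $n$ buyers satisfies
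\[
\Rev\ge\Big(\frac{n-k}{2n}\Big)^2\frac{\VCG_k^2}{\OPT_k}\quad\text{for }k<n,
\qquad
\Rev\le2\,\VCG_k+\frac{4n}{k}\OPT_n\quad\text{for }k>n.
\]
\end{thm}

For example, if VCG earns $\alpha\,\OPT_k$ with $k$ buyers, then the descending auction earns at least $(\alpha^2/16)\OPT_k$ with $2k$ buyers.

\section{Conclusions and Future Work}

The equal revenues found in \cite{Su} for two buyers do not reflect a general law. For diffuse priors, efficiency is lost as soon as there are three buyers and two goods. In large symmetric markets, the choice between the two ends of the price lattice can decide whether the seller receives almost everything or almost nothing.

Three questions remain. Our separating markets are large, and we do not know the worst revenue ratio for given $n$ and $m$. We do not know whether the descending auction with $2k$ buyers always earns a constant fraction of $\VCG_k$. Finally, it would be useful to bound the revenue gap when each buyer's values are independent across goods.

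\appendix
\section{Appendix: Proofs on Efficiency}

Throughout this appendix, when a buyer $i$ is fixed, $\tau=P(v_{-i})$ denotes her thresholds under the \emph{true} values of the others. Her expected VCG utility with value vector $w$ is
\[
\Phi(w)=\E\max_j\,(w_j-\tau_j),
\]
where $j$ ranges over all options.

\subsection{Proof of Lemma \ref{lem:env}}

Let $u(w)$ be the supremum of the expected utilities that buyer $i$ can obtain with values $w$. Both $u$ and $\Phi$ are convex and Lipschitz, and $u(0)=\Phi(0)=0$. The vector of winning probabilities of a best response at $w$ is a subgradient of $u$ at $w$. The vector of efficient winning probabilities is a subgradient of $\Phi$. By efficiency, $\nabla u=\nabla\Phi$ almost everywhere on the cube, so $u=\Phi$ there. For almost every $w$ the two auctions thus give the same winning probabilities and the same utility, and hence the same payment. \qed

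\subsection{Proof of Lemma \ref{lem:aff}}

Let $\Gamma_i$ be the support of the joint law of $(v_i,b_i)$. The value vectors that occur in $\Gamma_i$ are dense in the cube. Suppose that a profile in $\prod_i\Gamma_i$ has a unique efficient matching. Then that matching has maximum weight for the bids. Otherwise it would be uniquely efficient, but not of maximum bid weight, on a whole neighborhood of the profile, and this neighborhood has positive probability.

Fix distinct $j,k\in J$ and distinct buyers $i,l$. Take $(w,y)\in\Gamma_i$ and $(w',y')\in\Gamma_l$ with $w,w'\in\Omega$. We claim that
\begin{equation}\label{eq:mono}
w_j-w_k>w'_j-w'_k\quad\Longrightarrow\quad y_j-y_k\ge y'_j-y'_k .
\end{equation}
The set $J\setminus\{j,k\}$ contains at most $n-2$ goods. For each such good $g$, give one of the other buyers the values $e_g$. Give any remaining buyers the values $0$. In an efficient matching, the buyer with values $e_g$ receives $g$, because all values of $i$ and $l$ are below $1$. By the definition of $\Omega$, buyers $i$ and $l$ then share $j$ and $k$, and the hypothesis gives $j$ to $i$. So the efficient matching is unique. It remains uniquely efficient when the values of the other buyers are moved slightly to values that occur in their supports. It therefore has maximum bid weight. Comparing it with the matching in which $i$ and $l$ swap options proves \eqref{eq:mono}.

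The implication also holds for two points of the same $\Gamma_i$. Indeed, by density we can place a point of another buyer between them.

The values of $w_j-w_k$ on $\Omega$ form an open interval. By \eqref{eq:mono} and density, there is a nondecreasing function $\phi_{jk}$ on this interval such that $y_j-y_k=\phi_{jk}(w_j-w_k)$ for all $(w,y)\in\bigcup_i\Gamma_i$ with $w\in\Omega$, unless $w_j-w_k$ is one of the countably many discontinuities of $\phi_{jk}$.

Now $|J|\ge3$. For distinct $j,k,g\in J$ we obtain
\[
\phi_{jk}(x)+\phi_{kg}(x')=\phi_{jg}(x+x')
\]
for almost every $(x,x')$ in the open convex set $\{(w_j-w_k,\,w_k-w_g):w\in\Omega\}$. Applying $\partial_x-\partial_{x'}$ in the sense of distributions gives $\phi_{jk}'(x)=\phi_{kg}'(x')$ on this set. Differentiating again in $x$ gives $\phi_{jk}''=0$. Hence all the functions $\phi_{jk}$ are affine, with a common slope $a\ge0$. Fix $j_0\in J$, put $c_{j_0}=0$, and let $c_j$ be the intercept of $\phi_{jj_0}$. This proves the first assertion.

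For the second, let $j\le n<k$ and give the other buyers values near the vectors $e_g$ with $g\in J\setminus\{j\}$. The unique efficient matching gives $j$ to $i$ and leaves $k$ unsold. It has maximum bid weight, so $b_{ik}\le b_{ij}$. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

Since $0\in J$, Lemma~\ref{lem:aff} gives $b_i=av_i+c$ after we normalize $c_0=0$. Bids are nonnegative, so $c\ge0$. Any $n-1\ge m$ buyers can be matched to all the goods, and therefore $P_j(b_{-i})=a\tau_j+c_j$.

Suppose that $c_j>0$, and fix $0<t<\min(c_j,1)$. Consider a buyer whose value for $j$ lies in $(t/2,t)$ and whose other values are below $\delta<t/4$. She wins $j$ whenever all values of the other buyers are below $t/4$. So her probability $x$ of winning $j$ is bounded below independently of $\delta$. Her expected payment is at least $c_jx$, while her expected VCG payment is at most $tx+\delta$. For small $\delta$ this contradicts Lemma~\ref{lem:env}. Hence $c=0$.

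The expected VCG revenue is positive, and by Lemma~\ref{lem:env} it equals the equilibrium revenue. Payments are at most the bids, so $a>0$. They are at least $a$ times the VCG payments, so $a\le1$. \qed

\subsection{Proof of Theorem \ref{thm:eff}(a) when $n>m$}

Suppose that there is an efficient equilibrium. By Lemma~\ref{lem:lin}, $b=av$, so the prices are $aP(v)$. Fix a buyer $i$, and define the continuous function
\[
\Psi(w)=\E\max_j\big(w_j-P_j(v_{-i}+w)\big).
\]
If she has values $w$ and receives $j$, her utility is $(1-a)w_j+a\big(w_j-P_j(v_{-i}+w)\big)$. Lemma~\ref{lem:env} therefore gives
\begin{equation}\label{eq:pde}
\Phi(w)=(1-a)\,w\cdot\nabla\Phi(w)+a\Psi(w)\qquad\text{for almost every }w.
\end{equation}
Put $d=n-m\ge1$. We prove three estimates as $t\to0$.

\emph{First estimate.} Uniformly in $x\in[0,1]$ and $y\in[0,t]$,
\begin{equation}\label{eq:e1}
\Psi(xe_1+ye_2)=O(t^{d+2}),\qquad\text{and}\qquad\Psi(xe_1)=0.
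\end{equation}
Let $w=xe_1+ye_2$ and $\tau_{k|j}=W(v_{-i};j)-W(v_{-i};j,k)$. Suppose that she receives $j$ and that $\sigma=w_j-P_j(v_{-i}+w)$ is positive. By \eqref{eq:pay} and (F3), $\sigma=w_k-\tau_{k|j}$ for some good $k\neq j$. Then $w_j,w_k>0$, so $\{j,k\}=\{1,2\}$. If $j=1$, then $\sigma=y-\tau_{2|1}$. If $j=2$, then $x-\tau_1\le y-\tau_2$, and the identity $\tau_1+\tau_{2|1}=\tau_2+\tau_{1|2}$ gives $\sigma\le y-\tau_{2|1}$.

Thus $\Psi(w)\le y\Pr[\tau_{2|1}<t]$. An optimal matching of $v_{-i}$ without goods $1$ and $2$ leaves at least $d+1$ buyers unmatched, and each of them values good $2$ at most $\tau_{2|1}$. The densities are bounded, so $\Pr[\tau_{2|1}<t]=O(t^{d+1})$. This proves \eqref{eq:e1}.

\emph{Second estimate.} Since $0\le\tau_j\le1$ for every $j$,
\begin{equation}\label{eq:e2}
\Phi(e_1+te_2)-\Phi(e_1)\le t\Pr[\tau_2<t,\ \tau_1>1-t]=O(t^{d+2}).
\end{equation}
For the last step, $\tau_2<t$ requires $d$ other buyers to value good $2$ below $t$, by the argument just given. Also, $\tau_1>1-t$ requires some other buyer to value good $1$ above $1-t$. So $d+1$ distinct entries of $v_{-i}$ must lie in given intervals of length $t$.

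\emph{Third estimate.} For some constant $\kappa>0$,
\begin{equation}\label{eq:e3}
\Phi\big(\tfrac12e_1+\tfrac t2e_2\big)-\Phi\big(\tfrac12e_1\big)\ge\tfrac t4\Pr\big[\tau_2<\tfrac t4,\ \tau_1>\tfrac12\big]\ge\kappa t^{d+1}.
\end{equation}
To see this, assign a separate buyer other than $i$ to each good $g\ne2$. Require her to value $g$ above $0.9$ and every other good below $0.1$. Require the remaining $d$ other buyers to value every good below $0.1$, and good $2$ below $t/4$. This event has probability at least a constant times $t^d$. On it, each assigned buyer receives her good in every optimal matching in which that good is available. Hence $\tau_2<t/4$ and $\tau_1>0.8$.

\emph{The contradiction.} If $a=1$, then \eqref{eq:pde} and continuity give $\Phi=\Psi$. But $\Phi(e_1)>0=\Psi(e_1)$. So $a<1$, and we put $r=1/(1-a)$. Along almost every ray, \eqref{eq:pde} says that
\[
\frac{d}{d\theta}\big(\theta^{-r}\Phi(\theta w)\big)=-(r-1)\,\theta^{-r-1}\Psi(\theta w)
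\]
for almost every $\theta$. We integrate, using that $\Phi$ is Lipschitz, and extend by continuity. For every $w$ in the cube,
\[
2^r\Phi(w/2)-\Phi(w)=(r-1)\int_{1/2}^1\theta^{-r-1}\Psi(\theta w)\,d\theta .
\]
Subtract this identity at $w=e_1$ from the identity at $w=e_1+te_2$. By \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3}, we get $2^r\kappa t^{d+1}=O(t^{d+2})$, which is false for small $t$. \qed

\subsection{Proof of Theorem \ref{thm:eff}(a) when $n\le m$}

Suppose that there is an efficient equilibrium, and take $a$ and $c$ from Lemma~\ref{lem:aff}. Relabel $J$ so that $c_1$ is largest.

Consider a buyer with values $w\in\Omega$, where $2t<w_1<3t$ and all other entries are below $t$. By Lemma~\ref{lem:aff}, her bid on good $1$ exceeds each of her other bids by at least $at$. She wins good $1$ whenever $\tau_1=0$. This event has positive probability, since it occurs when the other buyers have values near $e_2,\dots,e_n$. By \eqref{eq:pay}, her expected payment is at least $at\Pr[\tau_1=0]$. Her expected VCG payment is at most
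\[
3t\sum_k\Pr[0<\tau_k\le3t]=o(t).
\]
Lemma~\ref{lem:env} now forces $a=0$.

It remains to exclude $a=0$. Call the maximizers of $b_{ij}-P_j(b_{-i})$ the \emph{tied} options of buyer $i$. We claim that she almost surely receives a tied option that maximizes $v_{ij}-b_{ij}$ among the tied options. Her utility from receiving $j$ is
\[
(v_{ij}-b_{ij})+\max_k\,(b_{ik}-P_k(b)),
\]
and the second term is continuous in $b$. For fixed $b_{-i}$ and small $\delta>0$, the bid $(1-\delta)b_i+\delta v_i$ wins one of the best tied options, by (F3). If the claim failed, bounded convergence would make this deviation profitable for small $\delta$.

When all value vectors lie in $\Omega$, an efficient matching assigns exactly the goods of $J$. If $a=0$, all such assignments have the same bid weight, so every good of $J$ is tied for every buyer. Each buyer $i$ must then receive a good that maximizes $v_{ij}-c_j$ over $J$. With positive probability, all buyers have values in $\Omega$ and share the same unique maximizer. This is a contradiction. \qed

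\subsection{Proof of Theorem \ref{thm:eff}(b)}

For $m=1$ this is the symmetric equilibrium of the first-price auction \cite{Vickrey,Myerson}. Let $n=2$ and $m\ge2$. A buyer's \emph{gap} is the difference between her two largest values. Let $F_j(x)$ be the probability that her favorite good is not $j$ or her gap is at most $x$. On $[0,\bar v]$ this function is positive, continuous and strictly increasing. Hence
\[
\psi_j(x)=x-\frac1{F_j(x)}\int_0^xF_j
\]
is continuous and strictly increasing, with $\psi_j(0)=0$.

Let a buyer with favorite $j$ and gap $g$ bid $\psi_j(g)e_j$ and name her second-best good. If the favorites differ, each buyer receives her favorite. Otherwise the buyer with the larger gap receives it, and the other receives her second-best good. This is efficient. A buyer pays her bid for her favorite and nothing for her second-best good. If her second-largest value is $z$, her expected utility is $z+\int_0^gF_j$.

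Now let her deviate to any bid $y$, and put $\delta=\max\{0,\,y_j-\max_{k\ne j}y_k\}$. She can receive $j$ only if her opponent bids at most $\delta$ on $j$, and then she pays at least $\delta$ by \eqref{eq:pay}. Any other outcome gives her utility at most $z$. Choose $x$ with $\psi_j(x)=\min\{\delta,\psi_j(\bar v)\}$. Her expected utility is at most $z+\max\{0,(g-\psi_j(x))F_j(x)\}$, and
\[
(g-\psi_j(x))F_j(x)=(g-x)F_j(x)+\int_0^xF_j\le\int_0^gF_j .
\]
So the strategies form an equilibrium. Lemma~\ref{lem:env} gives $\Rev=\VCG$. \qed

\subsection{Proof of Theorem \ref{thm:char}}

Suppose that some buyer $i$ pays more than her threshold at a generic profile $b^\circ$. By continuity we may assume that all entries of $b^\circ$ are positive. There is also $\kappa>0$ such that, on a neighborhood of $b^\circ$, she receives the same good and pays at least $\kappa$ above its threshold. Choose $\zeta>0$ below all entries of $b^\circ$, and choose $\bar v$ above all of them.

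For small $\delta>0$, define a diffuse prior as follows. With probability $\delta$, draw uniformly from $[0,\bar v]^m$. Otherwise choose one of the $n+1$ \emph{centers} $b_1^\circ,\dots,b_n^\circ,(\zeta,\dots,\zeta)$ uniformly, and add uniform noise from $[0,\delta]^m$. Any prescribed choice of centers for $n-1$ buyers has probability at least $x_0=(2n+2)^{-(n-1)}$. Take an efficient equilibrium for this prior. By Lemma~\ref{lem:lin}, $b=av$ with $a\le1$.

Consider a buyer whose values all lie in $(\zeta+2\delta,\zeta+3\delta)$. She wins a good whenever all other buyers use the last center, so her winning probability $x$ is at least $x_0$. Her expected payment is at most $a(\zeta+3\delta)x$. If all other buyers use centers, all their values are at least $\zeta$. Since $n-1\ge m$, we then have $\tau_j\ge\zeta$ for every good $j$. So her expected VCG payment is at least $\zeta(x-n\delta)$. Lemma~\ref{lem:env} gives $1-a=O(\delta)$.

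Now let buyer $i$ have values in $b_i^\circ+[0,\delta]^m$, and let $\pi\le\bar v$ be her expected VCG payment. She always pays at least $a$ times her VCG payment. With probability at least $x_0$, each other buyer $l$ uses the center $b^\circ_l$. The bid profile is then within $O(\delta)$ of $b^\circ$, and she pays at least $\kappa$ more. Lemma~\ref{lem:env} gives $\pi\ge a\pi+\kappa x_0$. Hence $\kappa x_0\le(1-a)\bar v=O(\delta)$, which is false for small $\delta$. \qed

\section{Appendix: Proofs on Revenue}

\subsection{Proof of Lemma \ref{lem:disj}}

Put $p=P(b)$, and suppose that $t$ lies in the intervals of two buyers $i$ and $l$. Let $q=P(b_{-i}+s)$ and $T=\{k:q_k>p_k\}$. Since $q_g>t$ for every $g\in\G$, the set $T$ contains $g_i$ and $g_l$.

The goods of $T$ have positive prices under $q$, so they are all sold in an optimal matching of $b_{-i}+s$. Hence at least $|T|-1$ buyers in $b_{-i}$ prefer some good of $T$ at prices $q$. Passing from $q$ to $p$ makes the goods of $T$ strictly cheaper and makes no other option cheaper. So at prices $p$ these buyers prefer \emph{only} goods of $T$, and they hold goods of $T$ in the given matching. Buyer $i$ holds one as well. Therefore $T$ is entirely sold, and each of its holders other than $i$ prefers only goods of $T$.

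Exchanging $i$ and $l$ gives an entirely sold set $T'$ that contains $g_i$ and $g_l$, and whose holders other than $l$ prefer only goods of $T'$. In particular, $i$ prefers only goods of $T'$, and $l$ prefers only goods of $T$. So every holder of $T\cup T'$ prefers only goods of $T\cup T'$. Raising the prices of these goods by the same small amount still supports the matching. This contradicts the maximality of $p$.

The last assertion follows because all the intervals lie in $[0,\eta]$. \qed

\subsection{Proof of Lemma \ref{lem:small}}

For each small buyer $i$, subtract $\eta-h(b_{-i})$ from her realized utility. She could have bid $s$, so the sum of these differences has nonnegative expectation. If she holds $g_i\in\G$, her difference is $h(b_{-i})-P_{g_i}(b)$. These terms sum to at most $\eta$ by Lemma~\ref{lem:disj}. Every other small buyer obtains no value, and $h(b_{-i})\le h(b)$ by (F2). So the remaining terms sum to at most $-Y-Z(\eta-h(b))$. \qed

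\subsection{Proof of Lemma \ref{lem:harris}}

Reveal the bids one at a time, and let $\xi_l$ and $\xi'_l$ be the martingale increments of the indicators of $\mathcal E_1$ and $\mathcal E_2$. The covariance of the indicators is $\sum_l\E\,\xi_l\xi'_l$.

Condition on the bids before $l$. Then $\xi_l$ and $\xi'_l$ are functions of bid $l$ with mean zero. The events are increasing, so both functions are smallest at the zero bid. Let their values there be $-x$ and $-x'$, where $x,x'\ge0$. From $\E[(\xi_l+x)(\xi_l'+x')]\ge0$ we get $\E\,\xi_l\xi'_l\ge-xx'$. The function $\xi_l+x$ vanishes with probability at least $1-\lambda$, so the Cauchy--Schwarz inequality gives
\[
x^2=\big(\E[\xi_l+x]\big)^2\le\lambda\,(\E\xi_l^2+x^2).
\]
The same holds for $x'$. Hence $xx'\le\frac12(x^2+x'^2)\le\lambda\big(\E\xi_l^2+\E(\xi_l')^2\big)$. Remove the conditioning and sum over $l$. Each indicator has variance at most $1/4$, so the covariance is at least $-\lambda/2$. \qed

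\subsection{Proof of Lemma \ref{lem:hub}}

\emph{Step 1: targeted bids.} Goods with positive prices are sold, so the revenue is at least $K\min_{g\in\G}P_g(b)$. By \eqref{eq:opt}, $\Rev\le\OPT\le2\eta K$ for large $L$. Markov's inequality gives
\[
\Pr\Big[\min_{g\in\G}P_g(b)\ge\gamma\Big]\le2\eta/\gamma=\gamma/H .
\]
The pool $\F$ has $n$ goods, so every buyer has threshold zero for one of them. Thus, with probability at least $1-\gamma/H$, a large buyer $i$ has a threshold below $\gamma$ in her pool.

Let $j$ be her favorite good, worth $H+\omega$ with $\omega\in\{1,3\}$, and let her use the targeted bid $(j,x)$. By (F3), she receives $j$ if $P_j(b_{-i})<x$. She receives $j$ or a good of her pool if some threshold in her pool is below $\gamma$. She never pays more than $\gamma+x$. Since thresholds are at most prices, her equilibrium utility is at least
\begin{equation}\label{eq:target}
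H+\omega\Pr[P_j(b)<x]-x-2\gamma .
\end{equation}
The probability here is unconditional, because her thresholds are independent of her type.

\emph{Step 2: most clusters are clean.} By \eqref{eq:target}, a large buyer has expected utility at least $H-1$. Her values are at most $H+3$, so she obtains value zero with probability at most $4/H$. Therefore
\begin{equation}\label{eq:V}
\E V\le4(N\lambda+\beta)L/H=\gamma^2L/2 .
\end{equation}
Call a cluster good \emph{stray} if its price is at least $\gamma$ and its holder values it at zero. The holder is then a large buyer counted by $V$, or a small buyer who contributes at least $\gamma$ to $Y$. By Lemma~\ref{lem:small}, the expected number of stray goods is at most $\gamma^2L/2+\eta/\gamma\le\gamma^2L$ for large $L$.

Call a cluster \emph{clean} if the probability that it contains a stray good is at most $\gamma$. At most $\gamma L$ clusters are not clean. Fix a clean cluster with hub $A$.

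\emph{Step 3: spoke buyers.} Let $B$ be a spoke of this cluster. If $P_B(b)\ge\gamma$, then $B$ is stray or a buyer of type $B$ is present. So $\Pr[P_B(b)\ge\gamma]\le2\lambda$. Define the \emph{shortfall} of a buyer of type $B$ as $H+3$ minus her utility. It is at least her payment, and it is at least $1$ when she does not receive $B$. By \eqref{eq:target} with $x=\gamma$, every best response of hers has
\begin{equation}\label{eq:short}
\text{expected shortfall}\ \le\ 6\lambda+3\gamma=7\lambda .
\end{equation}

Consequently, a spoke buyer of this cluster holds $A$ with probability at most $N\lambda\cdot7\lambda=7/20$. A hub buyer of the cluster is present with probability at most $\beta$. So $\Pr[P_A(b)\ge\gamma]\le7/20+\beta+\gamma\le1/2$. It follows that every best response of a buyer $i$ of type $B$ satisfies
\begin{equation}\label{eq:order}
b_{iA}\le b_{iB}+\gamma .
\end{equation}
Otherwise, by (F3), she would miss $B$ whenever $P_A(b_{-i})<\gamma$, which contradicts \eqref{eq:short}.

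\emph{Step 4: the hub is rarely expensive.} Let $\rho=\Pr[P_A(b)>\beta]$. We show that $\rho\le2\beta$, and we may assume that $\rho\ge\beta$.

Fix a buyer $i$ of type $B$ and a best response with bid $b_i$. Let $z=\beta e_A$ be an auxiliary bid. For a list $X$ of bids, define
\[
\sigma(X)=W(X+z+b_i;B)-W(X+z;B).
\]
Consider the following events, which depend only on $b_{-i}$:
\[
\mathcal E_1=\{P_A(b_{-i})>\beta\},\qquad \mathcal E_2=\{\sigma(b_{-i})\le b_{iB}-\beta/2\}.
\]
A zero bid has no effect on $W$, so both events are increasing by (F2). Before her type is drawn, buyer $i$ bids zero with probability at least $1-\lambda$. Hence $\Pr[\mathcal E_1]\ge\rho-\lambda\ge\beta/2$.

Suppose that $\mathcal E_1$ holds. By (F2), the maximum price of $A$ still exceeds $\beta$ after $B$ is deleted, with or without $b_i$. By (F3), the bid $z$ then adds nothing, and so $\sigma(b_{-i})=W(b;B)-W(b_{-i};B)$. If $\mathcal E_2$ also holds and she receives $B$, then by \eqref{eq:pay} she pays at least $\beta/2$. Her shortfall is therefore at least $\beta/2$ on all of $\mathcal E_1\cap\mathcal E_2$. By \eqref{eq:short}, $\Pr[\mathcal E_1\cap\mathcal E_2]\le14\lambda/\beta$. Lemma~\ref{lem:harris} now gives
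\begin{equation}\label{eq:E2}
\Pr[\mathcal E_2]\le\frac{14\lambda/\beta+\lambda}{\beta/2}\le\frac{30\lambda}{\beta^2}\le\beta .
\end{equation}

Next suppose that she receives $A$ at a price above $\beta$, and that the cluster has no stray good. She weakly prefers $A$ to $B$ at prices $P(b)$, so \eqref{eq:order} gives $P_B(b)>\beta-\gamma\ge\gamma$. Hence $B$ is held by another buyer $l$ of type $B$. Let $X$ be the list of bids of all buyers other than $i$ and $l$.

Delete $l$ and $B$ from the selected matching, and add $z$ as an unmatched bid. The prices $P(b)$ support the result, because $P_A(b)>\beta$. By (F1) its weight is $W(X+z+b_i;B)$. Replacing $b_i$ by $z$ as the holder of $A$ shows that
\[
\sigma(X)\le b_{iA}-\beta\le b_{iB}-\beta/2 .
\]
The event $\{\sigma(X)\le b_{iB}-\beta/2\}$ is independent of the type of $l$. It implies $\mathcal E_2$ by (F2), so its probability is at most $\beta$ by \eqref{eq:E2}.

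We sum over the $N$ spokes and the ordered pairs $(i,l)$. We then add the probabilities that a stray good or a hub buyer is present. This yields
\[
\rho\le N\,n^2(\lambda/n)^2\beta+\gamma+\beta=\beta/20+\gamma+\beta\le2\beta .
\]

\emph{Step 5: hub buyers.} Apply \eqref{eq:target} with $j=A$ and $x=2\beta$. A hub buyer of a clean cluster has expected utility at least $H+1-4\beta-2\gamma\ge H+1-5\beta$. So she misses her hub with probability at most $5\beta$. Each cluster has $\beta$ hub buyers in expectation, and therefore $\E U\le5\beta^2L+\gamma\beta L\le6\beta^2L$. Together with \eqref{eq:V}, this proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:sep}}

In this proof, $O(\beta)$ hides an absolute constant, and $L$ is taken large after $\beta$ and $\lambda$ are fixed.

\emph{Concentration.} Let $C$ be the number of clusters that have both a collision and a hub buyer. As $L\to\infty$, the numbers of buyers of the $N+1$ types of a cluster converge to independent Poisson variables. The probability that a cluster is counted by $C$ therefore tends to
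\[
\Big(1-\big(e^{-\lambda}(1+\lambda)\big)^N\Big)\big(1-e^{-\beta}\big).
\]
As $\lambda\to0$, the first factor tends to $1-e^{-1/40}>1/45$. So the product exceeds $\beta/45$ when $\beta$ is small.

Changing the type of one buyer changes each of $S$, $Q^*$ and $C$ by $O(1)$. By the Efron--Stein inequality their variances are $O(n)=o(L^2)$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:conc}
S=\E S+o(L),\qquad Q^*=\E Q^*+o(L),\qquad C\ge\beta L/50,
\end{equation}
and, by Markov's inequality, there are at most $K$ large buyers.

\emph{The revenue of VCG.} Work on this event. In an efficient matching, every large buyer obtains value at least $H$, since she could take a good of her pool at a loss of at most $\eta$ to others. Each spoke goes to a buyer of its type if there is one, since moving such a buyer to it gains at least $1$. If a cluster has a collision, its hub goes to a spoke buyer, since this gains $2$ and loses at most $1+\eta$. Otherwise the hub goes to a hub buyer, if there is one. So the matching follows the local rule, and exactly $Q^*$ large buyers hold goods of $\G$.

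In Market I, \eqref{eq:conc} gives $S+Q^*<K$. Some good of $\G$ is then unsold or worthless to its holder, so its price is zero and the small buyers pay nothing. The large buyers pay $O(L)$ in expectation, and the small buyers never pay more than $\eta K$ in total. Hence $\VCG=o(K)$.

In Market II, $Q^*\ge C$, so \eqref{eq:conc} gives $S+Q^*>K$. Some small buyer receives no good of $\G$, so every good of $\G$ has price at least $\eta$. Hence $\VCG\ge(1-o(1))\eta K$.

\emph{The descending auction.} By Lemma~\ref{lem:hub} and Markov's inequality, with probability $1-O(\beta)$ we have \eqref{eq:conc} and also $U+V\le\beta L/400$. Call this event \emph{typical}.

\emph{Market I.} In each cluster, the local rule serves as many spoke buyers as can be given cluster goods that they value. Consider a cluster counted by $C$. If its hub goes to one of its hub buyers, then at least one fewer spoke buyer is served there. This happens in at least $C-U$ clusters. Hence at least $Q^*+C-U-V$ spoke buyers hold goods of $\G$. On the typical event,
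\[
Z\ge S+Q^*+C-U-V-K\ge\beta L/200 .
\]
Lemma~\ref{lem:small} then gives
\begin{equation}\label{eq:h}
\E[\eta-h(b)]\le O(\beta)\,\eta+\frac{200\eta}{\beta L}=O(\beta)\,\eta .
\end{equation}
Independently of $b_{-i}$, buyer $i$ has the zero type with probability at least $1/2$, and then $h(b)=h(b_{-i})$. So $\E[\eta-h(b_{-i})]=O(\beta)\eta$ for every $i$. Apply Lemma~\ref{lem:disj} to the $S-Z$ small buyers who hold goods of $\G$. Since the type of $i$ is independent of $b_{-i}$,
\[
\Rev\ \ge\ \eta\,\E[S-Z]-\sum_i\frac\lambda2\,\E[\eta-h(b_{-i})]-\eta\ \ge\ \eta\,\E[S-Z]-O(\beta)\,\eta K .
\]

It remains to bound $S-Z$. Suppose that two goods $g,g'\in\G$ are each unsold or held by a buyer of the zero type. Giving $g'$ to $s$ shows that $W(b+s;g)\ge W(b)+\eta\ge W(b+s)$, so $h(b)=0$. By \eqref{eq:h}, this has probability $O(\beta)$. In every other case, $S-Z$ is at least $K-1$ minus the number of large buyers. Hence $\E[S-Z]\ge(1-O(\beta))K$, and $\Rev\ge(1-O(\beta))\eta K$. The expected welfare is at least $\Rev$.

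\emph{Market II.} A hub buyer who holds a good of $\G$ is counted by $U$, and a spoke buyer who holds one is counted by $V$. On the typical event, $S+U+V<K$. Some good of $\G$ is then unsold or held by a zero bid, so its price is zero. Thresholds are at most prices, so every buyer has a zero threshold in $\G$ with probability $1-O(\beta)$.

In that case, a small buyer who bids $\beta s$ wins a good of $\G$ and pays at most $\beta\eta$. This bid never gives her negative utility. So the small buyers have total expected utility at least $(1-O(\beta))\eta K$ in equilibrium. All other buyers have nonnegative expected utility. The expected welfare is therefore at least $(1-O(\beta))\eta K$, and by \eqref{eq:opt},
\[
\Rev\le\OPT-(1-O(\beta))\eta K=O(\beta)\,\eta K .
\]

In view of \eqref{eq:opt}, all the claims follow by taking $\beta$ small in terms of $\epsilon$, and then $L$ large. \qed

\subsection{Proof of Theorem \ref{thm:rest}}

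Let buyer $i$ deviate to the bid $\theta v_i$ with $0<\theta<1$, and put $q=P(b_{-i})$. She receives an option $l$ that maximizes $\theta v_{il}-q_l$, and she pays at most $\theta v_{il}$. For every option $j$ we have $v_{il}\ge v_{ij}-q_j/\theta$. So her utility is at least $(1-\theta)v_{ij}-q_j/\theta$.

Let $j$ be the option that she would receive in an efficient matching with $k-1$ fresh independent buyers, with ties broken symmetrically. Then $\E v_{ij}=\OPT_k/k$. The option $j$ is independent of $q$, and it equals any given good with probability at most $1/k$. Since $q\le P(b)$, we get $\E q_j\le\Rev/k$. Summing over the buyers,
\[
\OPT_n-\Rev\ \ge\ \frac nk\Big((1-\theta)\OPT_k-\frac{\Rev}{\theta}\Big).
\]
This inequality is trivial for $\theta\ge1$, so we may optimize over all $\theta>0$:
\begin{equation}\label{eq:smooth}
\OPT_n-\Rev\ \ge\ \frac nk\Big(\OPT_k-2\sqrt{\Rev\cdot\OPT_k}\Big).
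\end{equation}

By (F2), $\OPT_k$ is concave in $k$, with $\OPT_0=0$. Put $\Delta=\OPT_k-\OPT_{k-1}$. This is the expected utility of each of the $k$ buyers in VCG, so $\VCG_k=\OPT_k-k\Delta$. By concavity,
\[
\OPT_n\le\OPT_k+(n-k)\Delta=\frac nk\OPT_k+\Big(1-\frac nk\Big)\VCG_k .
\]
Combining this with \eqref{eq:smooth} gives
\[
\Rev\le\Big(1-\frac nk\Big)\VCG_k+\frac{2n}k\sqrt{\Rev\cdot\OPT_k}.
\]
For $k<n$, the right-hand side must be nonnegative, and this is the first bound. For $k>n$, the last term is at most $\Rev/2+2(n/k)^2\OPT_k$, and concavity gives $\OPT_k\le(k/n)\OPT_n$. This yields the second bound. \qed

\end{document}
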